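\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}

\newcommand{\mA}{{\bm A}}
\newcommand{\mL}{{\bm L}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vx}{{\bm x}}
\newcommand{\xt}{\widetilde{\bm x}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bZ}{{\bm Z}}
\newcommand{\one}{{\bm 1}}
\newcommand{\sC}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lams}{\lambda_\star}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}

\begin{document}

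\title{A Short Convergence Proof for Quantum Network Flows\\
on Consistent Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Jiang, Ren, Wang, and Shi for their swap-and-pumping solver of consistent linear equations on a connected graph. One identity yields the common limit of the node states and its exponential rate. When the solution is unique, one chain of inequalities yields everything else: its middle terms bound the network fidelity, and its two ends give both bounds on the full-network spectral gap. All constants are preserved. The proof needs no spectral decomposition of the local pumps, no trace-distance inequality, and no eigenobservable of the network. By a separate and less elementary argument, we also show that the full-network gap equals the marginal rate for every consistent equation, which removes a factor of two from the theorem.
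\end{abstract}

\section{Introduction}

When the rows of a linear equation are spread over a network, the nodes can solve it by averaging with their neighbors while each one enforces its own row. The consensus $+$ projection flow of Shi, Anderson, and Helmke \cite{SAH} does this in continuous time; see \cite{WS} for a survey of such flows.

Both mechanisms have quantum counterparts. Random swaps bring the registers of a network into agreement \cite{MST,SDPJ}, and dissipation can steer a register to a state encoding the solution of a linear system \cite{Shang}. Jiang, Ren, Wang, and Shi \cite{JRWS} combine swaps with one dissipative pump per row. Their main theorem \cite[Theorem~1]{JRWS} identifies the limit and convergence rate of the node states for a consistent equation. For a unique solution, it also bounds the fidelity of the joint state and places the full-network gap between half the marginal rate and the marginal rate. We know of no proof other than theirs.

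Comparisons between a full gap and a one-particle gap are familiar in probability. The two agree for the interchange process \cite{CLR}. Salez \cite{Salez} proves that they agree for the reversible exclusion process with reservoirs, and deduces this from a two-sided estimate of the distance to equilibrium by single-site quantities. We use the same general device. The estimate needed here is elementary, because the target is a pure product state.

The contributions are twofold.
\begin{itemize}
\item We prove all of \cite[Theorem~1]{JRWS} from the identity \eqref{eq:identity} and the chain \eqref{eq:chain}. Beyond the standard properties of Lindblad evolution, the only results quoted are the spectral theorem and the spectral-radius formula for matrices.
\item We show that the full-network gap equals the marginal rate for every consistent equation. This addition uses Lieb's concavity theorem and, when there are multiple solutions, the theorem of \cite{CLR}. The short proof does not depend on it.
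\end{itemize}

\textit{Notation:}
A state is a positive semidefinite operator of trace one. We write $\langle Y,Z\rangle=\Tr(Y^\dagger Z)$ and $\|Z\|_2^2=\langle Z,Z\rangle$, summing over components for tuples. The constant tuple $(Z,\ldots,Z)$ is $\one\otimes Z$, and a superscript $(k)$ indicates action on the $k$th tensor factor. The real space of traceless Hermitian operators on $\sC^d$ is $\cV_0$. Spectra are taken over $\sC$.

\section{Problem Setup}
\label{sec:setup}

We recall the model of \cite{JRWS}. The assumptions of this section hold throughout.

\subsection{Equation Encoding}

Let $\mA\in\sC^{N\times m}$ and $\vb\in\sC^N$, with $N\ge2$, $m\ge1$, and $d=m+1$. No row of $[\mA,-\vb]$ is zero. Let $\vv_k^\dagger$ be its $k$th row, scaled to unit length, and put
\[
\Pi_k=\vv_k\vv_k^\dagger,\qquad
\cN=\ker[\mA,-\vb]=\{\vv_1,\ldots,\vv_N\}^\perp .
\]
Let $\Pi_\cN$ be the orthogonal projector onto $\cN$. An operator $Z$ is \emph{supported on} $\cN$ if $Z=\Pi_\cN Z\Pi_\cN$. If $\mA\vx=\vb$ is consistent, then $\cN\ne\{0\}$. If it has a unique solution $\vx^\star$, then $\cN$ is the line spanned by the unit vector $\xt=(\vx^\star,1)/\sqrt{1+\|\vx^\star\|^2}$.

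\subsection{Network and Marginal Dynamics}

Each node of a connected undirected graph on $\{1,\ldots,N\}$ holds a register $\sC^d$. The edges $\{j,k\}\in\cE$ carry weights $a_{jk}=a_{kj}>0$, all other weights are zero, and $\mL$ is the weighted Laplacian. Fix a gain $K>0$ and pumping rates $\gamma_k>0$. The joint state obeys $\dot\rho=\cL(\rho)$, where
\begin{align}
\cL(\rho)&=K\sum_{\{j,k\}\in\cE}a_{jk}(U_{jk}\rho U_{jk}-\rho)
+\sum_{k=1}^N\cD_k^{(k)}(\rho),\label{eq:network}\\
\cD_k(Z)&=\gamma_k\Bigl[(\vv_k^\dagger Z\vv_k)\frac{I-\Pi_k}{m}
-\frac12(\Pi_kZ+Z\Pi_k)\Bigr],\label{eq:pump}
\end{align}
and $U_{jk}$ exchanges registers $j$ and $k$. This generator has Lindblad form, with jumps $(Ka_{jk})^{1/2}U_{jk}$ and $(\gamma_k/m)^{1/2}\bm e\vv_k^\dagger$, where $\bm e$ runs over an orthonormal basis of $\vv_k^\perp$. Hence $\rho(t)$ remains a state \cite{Lindblad}.

Let $\rho_k$ be the marginal of $\rho$ at node $k$, and let $\bm\rho=(\rho_1,\ldots,\rho_N)$. A swap exchanges two marginals and fixes the others. Since $\Tr\cD_j(Z)=0$ for every $Z$, the pump at node $j$ affects only the $j$th marginal. Therefore
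\[
\dot\rho_k=K\sum_ja_{jk}(\rho_j-\rho_k)+\cD_k(\rho_k).
\]
By \eqref{eq:pump}, every $\cD_k$ annihilates the operators supported on $\cN$. Thus, for any state $\sigma$ supported on $\cN$, the error $\bX=\bm\rho-\one\otimes\sigma\in\cV_0^N$ satisfies
\begin{equation}
\dot\bX=-M_K(\bX),\qquad
M_K=K\mL\otimes\id+\diag(P_1,\ldots,P_N),\qquad
P_k=-\cD_k|_{\cV_0}.
\label{eq:reduced}
\end{equation}

\section{Convergence and Gap Analysis}

\subsection{Convergence for Consistent Equations}

For a consistent equation and an arbitrary initial state $\rho(0)$, set
\[
\bar\rho=\frac1N\sum_k\rho_k(0),\qquad
\rho_\infty=\Pi_\cN\bar\rho\,\Pi_\cN
+\frac{1-\Tr(\Pi_\cN\bar\rho)}{\dim\cN}\,\Pi_\cN .
\]
Then $\rho_\infty$ is a state supported on $\cN$. The marginal rate $\lams(K)$ is the least positive eigenvalue of $M_K$, and the full-network gap is
\[
g(K)=\min\{-\re z:\ z\in\spec\cL,\ z\ne0\}.
\]
When the solution is unique, we also use the fidelities
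\[
f_k(t)=\xt^\dagger\rho_k(t)\xt,\qquad
F(t)=(\xt^{\otimes N})^\dagger\rho(t)\,\xt^{\otimes N}.
\]

\begin{theorem}[Jiang, Ren, Wang, and Shi]
\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $\mA\vx=\vb$ be consistent. For every initial state and every $t\ge0$,
\begin{equation}
\|\bm\rho(t)-\one\otimes\rho_\infty\|_2
\le e^{-\lams(K)t}\,\|\bm\rho(0)-\one\otimes\rho_\infty\|_2.
\label{eq:decay}
\end{equation}
When the solution is unique, one has in addition $\rho_\infty=\xt\xt^\dagger$ and
\begin{gather}
0\le1-f_k(t)\le1-F(t)\le\sqrt2\,Ne^{-\lams(K)t},\label{eq:fidelity}\\
\tfrac12\lams(K)\le g(K)\le\lams(K).\label{eq:gap}
\end{gather}
\end{theorem}

The sentence stating \eqref{eq:gap} in \cite{JRWS} does not repeat the uniqueness hypothesis, but the proof there assumes it. Theorem~\ref{thm:exact} below shows that \eqref{eq:gap} holds without it as well.

\subsection{Comparison of the Proofs}

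The proof is in Appendix~\ref{app:main}. From \cite{JRWS} we keep the closed equation \eqref{eq:reduced}, the use of the spectral theorem for $M_K$, and the union bound followed by Cauchy--Schwarz for the fidelity. Table~\ref{tab:compare} lists what is replaced.

The main saving concerns the gap, for which \cite{JRWS} gives two separate arguments. For a unique solution, the joint error $\Delta=\rho-\rho_\infty^{\otimes N}$ and the marginal error $\bX=\bm\rho-\one\otimes\rho_\infty$ satisfy
\[
\|\Delta\|_2^2\lesssim\|\bX\|_2\lesssim\|\Delta\|_2,
\]
with constants depending only on $d$ and $N$. This holds for every state and does not involve the dynamics. In the worst case the three terms decay at the rates $2g(K)$, $\lams(K)$, and $g(K)$, and comparing these rates gives \eqref{eq:gap}.

\begin{table}[h]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
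\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Proof in \cite{JRWS} & Present proof\\
\midrule
Local pumps & Population and coherence projections, their orthogonality, and a spectral lemma & The identity \eqref{eq:identity}\\
\addlinespace
Lower gap bound & Fuchs--van de Graaf inequality and a trace-distance estimate & Left end of \eqref{eq:chain}: $\Tr\rho^2\le1$\\
\addlinespace
Upper gap bound & Adjoint generator applied to a one-body observable, a scalar correction, and a nonvanishing check & Right end of \eqref{eq:chain}: partial traces are linear\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Exact Full-Network Gap}

The identity \eqref{eq:identity} has a further consequence. After a change of inner product, the whole generator is self-adjoint and $M_K$ is its one-particle part, up to sign. This leads to the exact gap.

\begin{theorem}
\label{thm:exact}
In the setting of Section~\ref{sec:setup}, let $\mA\vx=\vb$ be consistent, with one or many solutions. Then $\cL$ is diagonalizable with real spectrum, and $g(K)=\lams(K)$.
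\end{theorem}

This is an analogue of \cite[Corollary~2]{Salez} in which the scalar reservoir rates become noncommuting operators $P_k$. The proof uses square roots of one-site density operators as trial vectors, an idea that goes back to the Hoffmann-Ostenhof inequality \cite{HO}. It rests on the swap inequality \eqref{eq:swap}, a sharper form of the bound by the root fidelity given in \cite{FECZ}.

\section{Conclusions}

The convergence theorem for consistent equations follows from two observations. The pumps are visibly symmetric and dissipative when tested against traceless operators. For a unique solution, the marginal error lies between the joint error and its square, up to constants. A separate argument shows that the marginal rate is exactly the full-network gap. For consistent equations on a connected graph, maximizing the marginal rate over edge weights, as in \cite{JRWS}, therefore also maximizes that gap.

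\appendix
\section{Proofs of Main Results}

We abbreviate $M=M_K$ and $\lambda=\lams(K)$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use Gelfand's spectral-radius formula \cite[Section~5.6]{HJ} in the following form. If $B$ is a linear map on a finite-dimensional normed space and $\Omega$ is a bounded spanning set, then
\begin{equation}
\lim_{t\to\infty}\frac1t\log\sup_{Z\in\Omega}\|e^{tB}Z\|=\max\re\spec B.
\label{eq:gelfand}
\end{equation}
Indeed, the supremum is a norm of $e^{tB}$, and all such norms are equivalent.

\begin{proof}
Take $\sigma=\rho_\infty$ in \eqref{eq:reduced}, so that $\bX(t)=e^{-tM}\bX(0)$.

\emph{Node states.}
For $Y,Z\in\cV_0$, we have $\Tr(Y(I-\Pi_k))=-\vv_k^\dagger Y\vv_k$, and so \eqref{eq:pump} gives
\begin{equation}
\langle Y,P_k(Z)\rangle
=\gamma_k\Bigl[\re\,(Y\vv_k)^\dagger(Z\vv_k)
+\frac1m(\vv_k^\dagger Y\vv_k)(\vv_k^\dagger Z\vv_k)\Bigr].
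\label{eq:identity}
\end{equation}
Both summands of $M$ are therefore symmetric and positive semidefinite, and both annihilate any tuple in $\ker M$. By connectivity such a tuple is $\one\otimes Z$. By \eqref{eq:identity}, $Z\vv_k=0$ for all $k$, so $Z$ is supported on $\cN$. Since $\Tr Z=0$ and $\Pi_\cN(\bar\rho-\sigma)\Pi_\cN$ is a multiple of $\Pi_\cN$, we get $\langle\one\otimes Z,\bX(0)\rangle=N\Tr(Z(\bar\rho-\sigma))=0$. Thus $\bX(0)\perp\ker M$, and \eqref{eq:decay} follows from the spectral theorem.

\emph{Fidelity.}
Now let the solution be unique. Every operator supported on $\cN$ is then a multiple of $\xt\xt^\dagger$, so $\sigma=\xt\xt^\dagger$ and $\ker M=0$. Put $\Psi=\sigma^{\otimes N}$ and $\Delta=\rho-\Psi$. The commuting projectors $\sigma^{(k)}$ define events of probability $f_k$ whose intersection has probability $F$. Hence $F\le f_k\le1$, and
\begin{equation}
\tfrac12\|\Delta\|_2^2\;\le\;1-F\;\le\;\sum_k(1-f_k)
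\;=\;-\langle\one\otimes\sigma,\bX\rangle
\;\le\;\sqrt N\,\|\bX\|_2\;\le\;C\|\Delta\|_2
\label{eq:chain}
\end{equation}
with $C=C(d,N)$. The four inequalities are, in order, $\Tr\rho^2\le1$, the union bound, Cauchy--Schwarz, and boundedness of the linear map taking $\Delta$ to its tuple of partial traces $\bX$. Two states are at Hilbert--Schmidt distance at most $\sqrt2$, so $\|\bX(0)\|_2\le\sqrt{2N}$. Now \eqref{eq:decay} and \eqref{eq:chain} give \eqref{eq:fidelity}.

\emph{Gap.}
Let $\cT$ be the $\cL$-invariant space of traceless Hermitian network operators, and let $\alpha=\max\re\spec(\cL|_\cT)$. Since $\cL(\Psi)=0$ and the Hermitian operators form $\mathbb R\Psi\oplus\cT$, we have $\Delta(t)=e^{t\cL}\Delta(0)$ and $\spec\cL=\{0\}\cup\spec(\cL|_\cT)$. As $\rho(0)$ ranges over all states, $\Delta(0)$ spans $\cT$, and $\bX(0)$ spans $\cV_0^N$ (product states suffice for the latter). Take suprema over $\rho(0)$ in \eqref{eq:chain} and apply \eqref{eq:gelfand} to $\cL|_\cT$ and $-M$. The result is $2\alpha\le-\lambda\le\alpha$. In particular $\alpha<0$, so $g(K)=-\alpha$ and \eqref{eq:gap} holds.
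\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

We quote two results, neither of which was used above.
\begin{itemize}
\item[(a)] The function $(G,G')\mapsto\Tr(G^{1/2}G'^{1/2})$ is jointly concave on positive semidefinite matrices \cite{Lieb}.
\item[(b)] Let $\lambda_2$ be the least positive eigenvalue of $\mL$. In any finite-dimensional unitary representation of the symmetric group on $N$ letters, with $S_{jk}$ representing the transposition of $j$ and $k$, one has $\sum_{\{j,k\}\in\cE}a_{jk}(I-S_{jk})\succeq\lambda_2I$ on the orthogonal complement of the invariant vectors. This is \cite[Theorem~1.1]{CLR}, stated there for the regular representation, which contains every irreducible one.
\end{itemize}

\begin{proof}
\emph{A swap inequality.}
Let $\omega$ be a state on two copies of a finite-dimensional Hilbert space, with marginals $\omega_1,\omega_2$, and let $S$ exchange the copies. We claim that
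\begin{equation}
\Tr(\omega S)\le\Tr(\omega_1^{1/2}\omega_2^{1/2})
=1-\tfrac12\|\omega_1^{1/2}-\omega_2^{1/2}\|_2^2.
\label{eq:swap}
\end{equation}
By (a), it suffices to treat pure $\omega$. Take a Schmidt decomposition $\sum_is_i\,y_i\otimes z_i$ of its state vector and put $c_{ij}=y_i^\dagger z_j$. Then
\[
\Tr(\omega S)=\sum_{i,j}s_is_jc_{ij}\overline{c_{ji}}
\le\sum_{i,j}s_is_j|c_{ij}|^2=\Tr(\omega_1^{1/2}\omega_2^{1/2}).
\]

\emph{Self-adjoint form.}
Fix a state $\sigma$ supported on $\cN$, and let $\cH$ be the space of complex $d\times d$ matrices. Give $\cH$ the inner product $(\cdot,\cdot)$ that agrees with $\langle\cdot,\cdot\rangle$ on traceless matrices and makes $\sigma$ a unit vector orthogonal to them. From now on, adjoints and orthogonality refer to this inner product and its tensor powers.

Extend $P_k=-\cD_k$ to $\cH$, and define $\widetilde M$ on $\cH^N$ by the formula for $M$. By \eqref{eq:identity} and $P_k(\sigma)=0$, each $P_k$ is self-adjoint and positive semidefinite. Conjugation by $U_{jk}$ is the exchange $S_{jk}$ of two factors of $\cH^{\otimes N}$. Hence
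\[
H=-\cL=K\sum_{\{j,k\}\in\cE}a_{jk}(I-S_{jk})+\sum_kP_k^{(k)}
\]
is self-adjoint and positive semidefinite. This proves the first assertion.

Let $\cW\subset\cH$ consist of the matrices supported on $\cN$, and let $E$ be the orthogonal projector onto $\cU=\cW^\perp$. Every $P_k$ annihilates $\cW$ and so commutes with $E$. Consequently $H$ commutes with $n=\sum_kE^{(k)}$. The tuples in $\cU^N$ are traceless and orthogonal to $\ker M\subset\cW^N$, so
\begin{equation}
\widetilde M\succeq\lambda\diag(E,\ldots,E).
\label{eq:onebody}
\end{equation}
For $w\in\cW$ and $\bZ\in\cH^N$, define
\[
J_w(\bZ)=\sum_kw^{\otimes(k-1)}\otimes Z_k\otimes w^{\otimes(N-k)}.
\]
Applying $S_{jk}$ to this sum exchanges $Z_j$ and $Z_k$, and $P_k(w)=0$. Thus $HJ_w=J_w\widetilde M$. Since $J_\sigma$ is isometric on $\cV_0^N$, the number $\lambda$ is an eigenvalue of $H$. It remains to show that $\theta\ge\lambda$ whenever a unit vector $\psi$ satisfies $H\psi=\theta\psi$ and $n\psi=r\psi$, with $\theta>0$ and $r\in\{0,\ldots,N\}$.

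\emph{The case $r\ge2$.}
Regard $\psi$ as a pure state on the Hilbert space $\cH^{\otimes N}$, and let $R_k$ be the square root of its $k$th marginal. Apply \eqref{eq:swap} to each two-site marginal. Then apply \eqref{eq:onebody} to the tuples $(R_1e,\ldots,R_Ne)$ and sum over $e$ in an orthonormal basis of $\cH$. Since $P_k\succeq0$, these two steps give
\[
2\theta\ge K\sum_{\{j,k\}\in\cE}a_{jk}\|R_j-R_k\|_2^2+2\sum_k\Tr(R_kP_kR_k)
\ge\lambda\sum_k\Tr(R_kER_k)=\lambda r\ge2\lambda .
\]

\emph{The case $r\le1$.}
Suppose that $\theta<\lambda$, and let $w\in\cW$. The vector $w^{\otimes N}$ lies in $\ker H$. For $\bZ\in\cU^N$, the vector $J_w(\bZ)$ is a sum of eigenvectors of $H$ with eigenvalues at least $\lambda$. Hence $\psi$ is orthogonal to all these vectors. If the solution is unique, then $\cW=\sC\sigma$ and they span the eigenspaces $n=0$ and $n=1$, a contradiction.

Otherwise $\dim\cN\ge2$. Symmetric tensors over $\cW$ are spanned by tensor powers. The vectors $w^{\otimes N}$ and $J_w(\one\otimes Z)$, with $w\in\cW$ and $Z\in\cU$, therefore span the permutation-invariant vectors in these two eigenspaces. As $n$ commutes with permutations, $\psi$ is orthogonal to every invariant vector, and (b) gives $\theta\ge K\lambda_2$. Now choose $\bm u\ne0$ real with $\mL\bm u=\lambda_2\bm u$, and a nonzero $Z\in\cV_0$ supported on $\cN$. Then $\bm u\otimes Z$ is an eigenvector of $M$ with eigenvalue $K\lambda_2$. Thus $\theta\ge K\lambda_2\ge\lambda$, again a contradiction.
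\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{CLR}
P. Caputo, T. M. Liggett, and T. Richthammer,
Proof of Aldous' spectral gap conjecture,
\emph{J. Amer. Math. Soc.} 23 (2010), 831--851.

\bibitem{FECZ}
S. Friedland, M. Eckstein, S. Cole, and K. \.Zyczkowski,
Quantum Monge--Kantorovich problem and transport distance between density matrices,
\emph{Phys. Rev. Lett.} 129 (2022), 110402.

\bibitem{HO}
M. Hoffmann-Ostenhof and T. Hoffmann-Ostenhof,
``Schr\"odinger inequalities'' and asymptotic behavior of the electron density of atoms and molecules,
\emph{Phys. Rev. A} 16 (1977), 1782--1785.

\bibitem{HJ}
R. A. Horn and C. R. Johnson,
\emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{JRWS}
C. Jiang, Z. Ren, L. Wang, and G. Shi,
Quantum network flows that solve linear equations,
arXiv:2611.16808 (2026).

\bibitem{Lieb}
E. H. Lieb,
Convex trace functions and the Wigner--Yanase--Dyson conjecture,
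\emph{Adv. Math.} 11 (1973), 267--288.

\bibitem{Lindblad}
G. Lindblad,
On the generators of quantum dynamical semigroups,
\emph{Comm. Math. Phys.} 48 (1976), 119--130.

\bibitem{MST}
L. Mazzarella, A. Sarlette, and F. Ticozzi,
Consensus for quantum networks: from symmetry to gossip iterations,
arXiv:1303.4077 (2013).

\bibitem{Salez}
J. Salez,
Universality of cutoff for exclusion with reservoirs,
arXiv:2201.03463 (2022).

\bibitem{Shang}
Z.-X. Shang,
A simple quantum linear-system solver via dissipation,
arXiv:2609.12284 (2026).

\bibitem{SAH}
G. Shi, B. D. O. Anderson, and U. Helmke,
Network flows that solve linear equations,
\emph{IEEE Trans. Automat. Control} 62 (2017), 2659--2674.

\bibitem{SDPJ}
G. Shi, D. Dong, I. R. Petersen, and K. H. Johansson,
Reaching a quantum consensus: master equations that generate symmetrization and synchronization,
\emph{IEEE Trans. Automat. Control} 61 (2016), 374--387.

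\bibitem{WS}
L. Wang and G. Shi,
Distributed flow computing,
arXiv:2612.34330 (2026).

\end{thebibliography}

\end{document}
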